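\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\one}{\mathbf{1}}

\title{The Full Double Descent Curve for the\\ Condition Number of Random Feature Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

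\begin{document}
\maketitle

\begin{abstract}
We determine the condition number of a random Fourier feature matrix with $m$ samples and $N$ features, to leading order, for every relation between $m$ and $N$. Chen and Schaeffer proved that the matrix is well-conditioned when one of $m,N$ exceeds the other by a logarithmic factor, provided the smaller one obeys a bound set by the dimension and the sampling variances. Under a bound of the same form, we show that the extreme singular values are $(1+o(1))|\sqrt m\pm\sqrt N|$ as soon as the \emph{difference} $|m-N|$ tends to infinity, however slowly. For a fixed difference we find the limit law of the condition number, which is of order $N$. The results hold in every dimension, for general distributions of data and weights, and for general feature maps of modulus one. For Gaussian data and weights in a fixed dimension, the bound on $\min\{m,N\}$ is necessary. As an application, the noise term in the risk of ridgeless regression grows like $N/|m-N|$ near the interpolation threshold.
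\end{abstract}

\section{Introduction}

A random feature model \cite{RR} fits a linear combination of functions $\phi(\cdot,\omega_1),\dots,\phi(\cdot,\omega_N)$, whose weights $\omega_k$ are drawn at random, to observations at points $x_1,\dots,x_m\in\R^d$. Training amounts to solving a linear system with the $m\times N$ matrix $A_{jk}=\phi(x_j,\omega_k)$. The extreme singular values of $A$ govern the stability of this system and its sensitivity to noise. In particular, they are responsible for the peak of the risk at $m=N$ in the double descent curve \cite{Belkin}.

Chen and Schaeffer \cite{CS} studied the \emph{Gaussian model}
\[
\phi(x,\omega)=e^{i\langle x,\omega\rangle},\qquad x_j\sim\mathcal N(0,\gamma^2I_d),\qquad \omega_k\sim\mathcal N(0,\sigma^2I_d).
\]
Their main theorem places all eigenvalues of $m^{-1}A^*A$ within $3\eta$ of $1$, with probability at least $1-2\delta$, if
\begin{align}
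m&\ge C\eta^{-2}N\log(2N/\delta),\label{eq:CS1}\\
N&\le\sqrt\delta\,\eta\,(4\gamma^2\sigma^2+1)^{d/4}.\label{eq:CS2}
\end{align}
A symmetric statement holds for $m<N$. At $m=N$, their bounds and \eqref{eq:CS2} give $\E\lambda_{\min}(N^{-1}A^*A)=O(1/N)$. These results cover the two flat ends of the curve and bound its peak from below. They leave open the height of the peak and the whole range in which the condition number rises and falls.

We show that \eqref{eq:CS1} can be replaced by the additive condition $m\ge N+L$, with $L$ independent of $N$, and that
\begin{equation}\label{eq:curve}
\kappa(A)\approx\frac{(\sqrt m+\sqrt N)^2}{|m-N|}
\end{equation}
throughout the range $|m-N|\ge L$. We also find the limit law of $\kappa(A)/N$ at each remaining value of $m-N$.

\subsection{Related Work}

Chen, Schaeffer and Ward \cite{CSW} allow one of the two samples to be subgaussian or merely well separated, and retain \eqref{eq:CS1}. Precise risk asymptotics are known when $m$, $N$ and $d$ are proportional \cite{LCM,MeiM}.

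For matrices with independent entries, the limits of the extreme singular values are due to Bai and Yin \cite{BY}, and the lower bound of order $\sqrt m-\sqrt{N-1}$ to Rudelson and Vershynin \cite{RV}. The square case is due to Edelman \cite{Ed} and Tao and Vu \cite{TV}, and Nguyen and Vu \cite{NV} showed that the null vector of such a matrix resembles a Gaussian vector. A feature matrix has much less independence: for $d=1$, its $mN$ entries depend on $m+N$ scalars.

Given the weights, the rows of $A$ are independent. For independent rows, concentration of quadratic forms gives the Marchenko--Pastur law \cite{BZ}, and tail bounds on projections control the extreme eigenvalues when the aspect ratio is fixed \cite{SV,CT}. Tropp \cite{Tropp25} bounds the least eigenvalue for a sample from an exact projective $2$-design. Recent work of Fan, Ma, Misiakiewicz, Paquette and Wang \cite{FMPW,MaM,MFM} proves local laws and Tracy--Widom fluctuations for nonlinear data, including several random feature models. Where these results apply, they are finer than ours. However, they concern edges at a positive distance from zero, which excludes the lower edge when $m/N\to1$. They also require quadratic forms to concentrate outside events of superpolynomially small probability. This fails in the Gaussian model with $d$ fixed and $\gamma\sigma$ polynomial in $N$, because a row is nearly constant whenever its data point is polynomially close to the origin.

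\subsection{Contributions}

\begin{itemize}
\item We prove \eqref{eq:curve} uniformly in $m$ and $N$. The main case is the window $1\ll|m-N|\ll N$. To our knowledge, even the order of the condition number of a random Fourier feature matrix was not known there.
\item At $m=N$, we show that $\lambda_{\min}(N^{-1}A^*A)$ has order $N^{-2}$, and we find its limit law.
\item In the Gaussian model, our only other hypothesis is \eqref{eq:CS2} with a different constant. We show that its order is optimal both in fixed and in very high dimension. Gaussianity is not needed for the positive results.
\end{itemize}

The central step is Proposition \ref{prop:null}. It shows that the orthogonal complement of any number of rows behaves like a uniformly random subspace when tested against polynomials of bounded degree. We combine it with three known techniques: the barrier method \cite{BSS,SV,CT}, the sampling of the inverse matrix introduced by Tao and Vu \cite{TV}, and the approach of Haagerup and Thorbj{\o}rnsen \cite{HT} to excluding outliers.

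\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $(s)_j=s(s+1)\cdots(s+j-1)$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the trace norm is $\|\cdot\|_*$. The largest and smallest of the $\min\{m,N\}$ singular values of $A$ are $\smax$ and $\smin$, and $\kappa(A)=\smax/\smin$. The pseudoinverse is $A^\dagger$. A random vector $X$ is \emph{isotropic} if $\E XX^*=I$. It is \emph{generic} if it lies in each fixed proper subspace with probability zero. Standard Gaussian vectors in complex spaces are complex and isotropic. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

\section{Extreme Singular Values of Random Feature Maps}

\subsection{Main Result}

\begin{assumption}\label{ass}
The data $\{x_j\}_{j\in[m]}$ and the weights $\{\omega_k\}_{k\in[N]}$ are independent, with laws $\mu$ and $\rho$ on $\R^d$, respectively. The matrix $A\in\C^{m\times N}$ has entries $A_{jk}=\phi(x_j,\omega_k)$, where $\phi$ is measurable and $|\phi|=1$.
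\end{assumption}

The model enters our results through two numbers,
\[
q=\E\big[A_{11}\overline{A_{12}}A_{22}\overline{A_{21}}\big],\qquad
q_2=\E\big[(A_{11}\overline{A_{12}}A_{22}\overline{A_{21}})^2\big].
\]
Both are symmetric in the data and the weights. If $\alpha(x,x')=\E_\omega\phi(x,\omega)\overline{\phi(x',\omega)}$ is the kernel of the model, then $q=\E|\alpha(x_1,x_2)|^2$. This is the analogue of the $4$-cycle density of a quasirandom graph \cite{CGW}. The number $q_2$ is the same quantity for $\phi^2$, and requiring it to be small excludes real features. In the Gaussian model,
\[
q=(4\gamma^2\sigma^2+1)^{-d/2},\qquad q_2=(16\gamma^2\sigma^2+1)^{-d/2}\le q .
\]

\begin{theorem}[\textbf{Conditioning Along the Whole Curve}]\label{thm:main}
For all $\eta,\delta\in(0,1)$ there is $L\geq 1$, depending only on $\eta$ and $\delta$, such that \textup{(a)} and \textup{(b)} hold for every model satisfying Assumption \ref{ass} and
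\begin{equation}\label{eq:hyp}
\min\{m,N\}\sqrt q\le 1/L,\qquad q_2\le 1/L .
\end{equation}
\begin{itemize}
\item[(a)] \textup{(\textbf{Underparameterized Regime})} If $m\ge N+L$, then with probability at least $1-\delta$,
\[
\left|\frac{\smin(A)}{\sqrt m-\sqrt N}-1\right|\le\eta
\qquad\text{and}\qquad
\left|\frac{\smax(A)}{\sqrt m+\sqrt N}-1\right|\le\eta .
\]
\item[(b)] \textup{(\textbf{Overparameterized Regime})} If $N\ge m+L$, the same holds with $m$ and $N$ exchanged.
\item[(c)] \textup{(\textbf{Interpolation Threshold})} Fix an integer $a\ge0$. Along any sequence of models satisfying Assumption \ref{ass} with $|m-N|=a$, $N\to\infty$, $N^2q\to0$ and $q_2\to0$, we have $\smax(A)/\sqrt N\to2$ in probability and
\[
\Pp\big(N\smin(A)^2>t\big)\to F_a(t):=e^{-t}\det\big[\mathrm I_{j-k}(2\sqrt t)\big]_{j,k=1}^a,\qquad t>0.
\]
Here $\mathrm I_j$ is the modified Bessel function and the empty determinant is $1$. In particular, $\Pp(\kappa(A)\le tN)\to e^{-4/t^2}$ when $m=N$.
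\end{itemize}
\end{theorem}

Section \ref{sec:proof} contains the proof. In the Gaussian model, \eqref{eq:hyp} is the single inequality
\[
\min\{m,N\}\le L^{-1}(4\gamma^2\sigma^2+1)^{d/4}.
\]
The theorem says that $A$ is conditioned like a matrix of independent complex Gaussians. For example, $m=2N$ gives $\kappa(A)\to3+2\sqrt2$, and $m=N+\lceil\log N\rceil$ gives $\kappa(A)\sim4N/\log N$.

\begin{remark}
The constants in \cite{CS} are explicit. We do not compute $L(\eta,\delta)$. It is independent of $m$, $N$, $d$, $\mu$, $\rho$ and $\phi$.
\end{remark}

\subsection{Sharpness of the Hypothesis}

\begin{proposition}[\textbf{Failure Beyond the Complexity Bound}]\label{prop:sharp}
Consider the Gaussian model with $N\to\infty$ and $m\ge2N$.
\begin{itemize}
\item[(i)] If $d$ is fixed and $\liminf N^2q>0$, then $\liminf\Pp(\smin(A)\le\sqrt m/4)>0$.
\item[(ii)] If $d\gamma^4\sigma^4$ is bounded and $N^2q\to\infty$, then $\smax(A)/\sqrt m\to\infty$ in probability.
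\end{itemize}
\end{proposition}

The proof is in Section \ref{sec:rest}. Here $\sqrt m-\sqrt N\ge0.29\sqrt m$. Thus, in a fixed dimension and for $m\ge2N$, both ratios in Theorem \ref{thm:main}(a) tend to $1$ in probability \emph{if and only if} $N^2q\to0$.

\section{Generalization Error near the Interpolation Threshold}

Suppose that we observe $y_j=f(x_j)+e_j$, where $f\in L^2(\mu)$. The errors $e_j$ have mean zero and variance $\nu^2$, and are independent of each other, of the data and of the weights. Let $c^\sharp=A^\dagger y$, which is the least squares solution for $m>N$ and the min-norm interpolator for $m<N$. Put $f^\sharp=\sum_kc_k^\sharp\phi(\cdot,\omega_k)$ and $R(f^\sharp)=\|f-f^\sharp\|^2_{L^2(\mu)}$. Let $f^\sharp_0$ be the function obtained without noise.

\begin{corollary}[\textbf{Shape of the Peak}]\label{cor:risk}
Under Assumption \ref{ass}, suppose that $N^2q\to0$, $q_2\to0$, $m/N\to1$ and $|m-N|\to\infty$. Then
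\[
\E_eR(f^\sharp)=R(f_0^\sharp)+(1+o_P(1))\,\frac{\nu^2N}{|m-N|}.
\]
\end{corollary}

This is also proved in Section \ref{sec:rest}.

\section{Rows and Their Null Spaces}

In this section $n$ denotes the ambient dimension. It will be $N$ for rows and approximately $N$ for columns.

\subsection{Forms on the Sphere}

Let $V\subset\C^n$ be a subspace of dimension $s$, with orthogonal projection $P$. Write $\avg h_V$ for the average of $h$ over the unit sphere of $V$. A \emph{form of degree $j$} is a function $p(u)=(u^{\otimes j})^*Tu^{\otimes j}$, where $T$ is Hermitian and supported on the symmetric tensors. Its restriction to $V$ corresponds to $T^V=P^{\otimes j}TP^{\otimes j}$. Let $\tr_r$ be the partial trace over $r$ factors, and set $\tn T=\max_{0\le r\le j}\|\tr_rT\|_F$.

If $\xi$ is standard Gaussian in $V$, Wick's formula gives
\[
\E p(\xi)=j!\tr T^V,\qquad \E p(\xi)^2=(j!)^2\sum_{r=0}^j\binom jr^2\|\tr_rT^V\|_F^2 .
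\]
The length and direction of $\xi$ are independent, and $\E\|\xi\|^{2j}=(s)_j$. Together with Lemma \ref{lem:tools}(i), this yields
\begin{equation}\label{eq:forms}
\avg p_V=\frac{j!\tr T^V}{(s)_j},\qquad
\avg{p^2}_V^{1/2}\asymp s^{-j}\tn{T^V},\qquad
\avg{p^2}_V^{1/2}\le C_j\avg{|p|}_V,
\end{equation}
with constants that depend only on $j$.

Let $Z$ be uniform on the sphere of radius $\sqrt n$ in $\C^n$. To a bounded random vector $X\in\C^n$ we attach the operators and forms
\[
T_j=\E(XX^*)^{\otimes j}-\E(ZZ^*)^{\otimes j},\qquad p_j(u)=\E|X^*u|^{2j}-\E|Z^*u|^{2j}.
\]
We have $\E|Z^*BZ|^2=\frac n{n+1}(|\tr B|^2+\|B\|_F^2)$ and $|X^*BX|^2=\tr[(XX^*)^{\otimes2}(B\otimes B^*)]$. Hence, if $X$ is isotropic,
\begin{equation}\label{eq:var}
\E|X^*BX-\tr B|^2\le(1+\|T_2^V\|_F)\|B\|_F^2\qquad\text{whenever }B=PBP .
\end{equation}

\subsection{The Law of One Row}

\begin{lemma}\label{lem:row}
Suppose that $n\to\infty$, $n^2q\to0$ and $q_2\to0$. Let $X=(\overline{\phi(x,\omega_k)})_{k\in[n]}$ with $x\sim\mu$. There is a sequence $\epsilon\to0$, with $\epsilon\ge1/n$, such that with probability $1-o(1)$ the law of $X$ given the weights satisfies
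\begin{align}
\|T_j\|_F&\le\epsilon\,n^{j-1}&&\text{for all }j\ge1,\tag{R1}\label{R1}\\
\|\E[g\,(XX^*-I)]\|_F&\le\Lambda\|g\|_{L^2}+\epsilon\|g\|_{L^\infty}&&\text{for all bounded complex }g=g(X),\tag{R2}\label{R2}
\end{align}
where $\Lambda=\log n$.
\end{lemma}

\begin{proof}
\emph{Proof of \eqref{R1}.} Let $x'$ be an independent copy of $x$. Put $\zeta_k=\phi(x,\omega_k)\overline{\phi(x',\omega_k)}$ and $\Gamma=n^{-1}\sum_k\zeta_k$. The operator $n^{-j}\E(ZZ^*)^{\otimes j}$ is $j!/(n)_j$ times the projection onto the symmetric tensors. This gives the usual frame potential identity
\[
n^{-2j}\|T_j\|_F^2=\E_{x,x'}|\Gamma|^{2j}-j!/(n)_j .
\]
We now average over the weights. Given $x$ and $x'$, the $\zeta_k$ are independent, have modulus one, and have mean $\alpha(x,x')$. For $j=1$ the average is $(1-1/n)q$.

For $j=2$, expand $n^4|\Gamma|^4$ into the terms $\zeta_{k_1}\zeta_{k_2}\overline{\zeta_{l_1}\zeta_{l_2}}$. Of these, $2n^2-n$ are identically $1$, and $n(n-1)$ have the form $\zeta_k^2\overline{\zeta_l}^{\,2}$ and mean $q_2$. After cancellation, every other term has two indices that occur exactly once, so its mean has modulus at most $q$. The average is therefore at most $2n^{-3}+q_2n^{-2}+q$.

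For all $j\ge3$ the right side is at most $\E_{x,x'}|\Gamma|^6$. By Hoeffding's inequality, this has average at most $C(n^{-3}+q)$. Altogether $\E\sup_jn^{-2j}\|T_j\|_F^2=o(n^{-2})$, and Markov's inequality gives \eqref{R1}. We also note that $K=\E_xXX^*$ satisfies $\E\|K-I\|_F^2\le n^2q$, so that $\E\|K\|\le2$ for large $n$.

\emph{Proof of \eqref{R2}.} Let $\Pi_{kl}$ be the projection in $L^2(\mu)$ onto the unit vector $\phi(\cdot,\omega_k)\overline{\phi(\cdot,\omega_l)}$, and let $\mathcal S=\sum_{k\ne l}\Pi_{kl}$. Regard $g$ as a function of $x$. The square of the left side of \eqref{R2} is $\langle\mathcal Sg,g\rangle$. For every bounded $g$,
\[
\langle(\E\mathcal S)g,g\rangle\le n^2\,\E\big[|g(x)||g(x')||\alpha(x,x')|^2\big]\le n^2q\|g\|_{L^\infty}^2 .
\]
Write $\lambda_+$ for the positive part of the top of the spectrum. It suffices to show that
\begin{equation}\label{eq:bessel}
\E\lambda_+(\mathcal S-4\E\mathcal S)\le C\log n .
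\end{equation}
Indeed, then $\mathcal S\preceq4\E\mathcal S+(\log n)^2I$ with probability $1-o(1)$, and we may take $\epsilon\ge2n\sqrt q$.

The operator $\mathcal S/4$ is the average of $\mathcal S_J=\sum_{k\in J,\,l\notin J}\Pi_{kl}$ over all $J\subset[n]$. By convexity, it is enough to prove \eqref{eq:bessel} for each $\mathcal S_J$. Let $\mathcal S_J'$ be its conditional expectation given $(\omega_l)_{l\notin J}$, and write
\[
\mathcal S_J-4\E\mathcal S_J=(\mathcal S_J-2\mathcal S_J')+2(\mathcal S_J'-2\E\mathcal S_J').
\]
Given $(\omega_l)_{l\notin J}$, the operators $\sum_{l\notin J}\Pi_{kl}$, $k\in J$, are independent. Since $|\phi|=1$, each has the same norm as the principal submatrix of $K$ indexed by $J^c$. Lemma \ref{lem:chernoff} thus bounds $\E\lambda_+$ of the first term by $C\,\E\|K\|\log n$.

Next, $\mathcal S_J'$ is a sum of independent operators indexed by $l\notin J$. Each is unitarily equivalent to $|J|$ times the integral operator with kernel $\alpha$, and so has norm at most $n\sqrt q\le1$. Lemma \ref{lem:chernoff} bounds the second term as well.
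\end{proof}

\begin{lemma}[\textbf{Whitening}]\label{lem:white}
Let $\|X\|^2=n$, and let \eqref{R1} and \eqref{R2} hold with $\epsilon\to0$. Then $K=\E XX^*$ satisfies $\|K-I\|_F\le\epsilon$. For large $n$, the isotropic vector $K^{-1/2}X$ satisfies \eqref{R2} with constants $2\Lambda$ and $4\epsilon$, and its forms satisfy
\begin{equation}
\avg{p_j^2}_{\C^n}=o(n^{-2})\qquad\text{for each fixed }j.\tag{R3}\label{R3}
\end{equation}
\end{lemma}

\begin{proof}
The first claim is \eqref{R1} for $j=1$. The second follows from $\|K^{-1}\|\le2$ and
\[
K^{-1/2}XX^*K^{-1/2}-I=K^{-1/2}\big[(XX^*-I)-(K-I)\big]K^{-1/2}.
\]
For the third, let $T_j$ and $p_j$ belong to $X$. We have $\tr_rT_j=n^rT_{j-r}$, with $T_0=0$, so $\tn{T_j}\le\epsilon n^{j-1}$. Write $K^{-1}=I+D$. Then $\|D\|_F\le2\epsilon$. Since $\tr K=n$, also $0\le\tr D=\tr K^{-1}(K-I)^2\le2\epsilon^2$. On the unit sphere, the $j$-th form of the whitened vector is
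\[
p_j(K^{-1/2}u)+c_j\big[(1+u^*Du)^j-1\big],\qquad c_j=\E|Z^*u|^{2j}\le j!.
\]
Up to conjugation by tensor powers of $K^{-1/2}$, the partial traces associated with the first term are contractions of $T_j$ with copies of $I+D$. A contraction with $D$ multiplies the Frobenius norm by at most $\|D\|_F$. By \eqref{eq:forms}, the first term therefore has mean square at most $C_j\epsilon^2/n^2$. The second term is bounded by $C_j|u^*Du|$, and \eqref{eq:forms} gives the same estimate for it.
\end{proof}

\subsection{Null Spaces}

Let $X\in\C^n$ be bounded and generic. We measure how far its projection onto $V$ is from that of $Z$ by
\[
\Psi(V)=\sum_{j=1}^7\avg{p_j^2}_V .
\]
The next lemma shows that if $\Psi(V)$ is small, then intersecting $V$ with $X^\perp$ hardly increases the average of any nonnegative form. Since $\Psi$ is itself a sum of such averages, the estimate can be iterated.

\begin{lemma}\label{lem:step}
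Let $V$ have dimension $s\ge2$ and projection $P$, and put $\theta=s^{-2}+\Psi(V)^{1/2}$. Then
\[
\E\big(\|PX\|^2/s-1\big)^4\le C\theta ,
\]
and every nonnegative form $h$ of degree $k$ satisfies
\[
\E\avg h_{V\cap X^\perp}\le(1+C_k\theta)\avg h_V .
\]
\end{lemma}

\begin{proof}
Put $r=\|PX\|^2/s$ and $v=PX/\|PX\|$. Define $r_0$ and $v_0$ from $Z$ in the same way, so that $v_0$ is uniform on the unit sphere of $V$. By \eqref{eq:forms}, for $0\le j\le l\le7$,
\begin{equation}\label{eq:mixed}
\big\|\E r^l(vv^*)^{\otimes j}-\E r_0^l(v_0v_0^*)^{\otimes j}\big\|_F=s^{-l}\|\tr_{l-j}T_l^V\|_F\le C\Psi(V)^{1/2}.
\end{equation}
Let $w(r)=(r-1)^4(1+r)^3$. If $\xi$ is standard Gaussian in $\C^n$, then $r_0$ is distributed as the conditional expectation of $\|P\xi\|^2/s$ given $\xi/\|\xi\|$. Jensen's inequality gives $\E|r_0-1|^l\le C_ls^{-l/2}$, and hence $\E w(r_0)\le Cs^{-2}$. By \eqref{eq:mixed} with $j=0$, we get $\E w(r)\le C\theta$. This proves the first claim.

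We next show that
\begin{equation}\label{eq:design}
\big\|\E(vv^*)^{\otimes j}-\E(v_0v_0^*)^{\otimes j}\big\|_F\le C\theta\qquad\text{for all }j\ge1 .
\end{equation}
For $j\le4$, let $Q_j$ be the cubic Taylor polynomial of $r^{-j}$ at $1$. The polynomial $1-r^jQ_j(r)$ has degree at most $7$ and vanishes to order $4$ at $1$. It is therefore bounded in modulus by $Cw(r)$ on $[0,\infty)$. So we may insert the factors $r^jQ_j(r)$ and $r_0^jQ_j(r_0)$ into the two expectations in \eqref{eq:design} at a cost of $C\theta$, after which \eqref{eq:mixed} applies.

For $j>4$, let $v'$ be an independent copy of $v$. The quantity $\|\E(vv^*)^{\otimes j}\|_F^2=\E|v^*v'|^{2j}$ is nonincreasing in $j$, and the same is true for $v_0$. Since $\|\E(v_0v_0^*)^{\otimes4}\|_F^2=24/(s)_4$, the case $j=4$ shows that each of the two terms in \eqref{eq:design} has norm at most $C\theta$. This proves \eqref{eq:design}.

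Finally, let $S$ be the operator of the restriction of $h$ to $V$. By \eqref{eq:forms},
\[
\avg h_{V\cap v^\perp}=\frac{k!\tr[S(P-vv^*)^{\otimes k}]}{(s-1)_k}
=\frac{k!}{(s-1)_k}\sum_{j=0}^k(-1)^j\binom kj\tr\big[(\tr_{k-j}S)(vv^*)^{\otimes j}\big].
\]
With $v_0$ in place of $v$, the expectation is $\avg h_V$, by unitary invariance. Thus \eqref{eq:design} and \eqref{eq:forms} give
\[
\big|\E\avg h_{V\cap v^\perp}-\avg h_V\big|\le C_k\theta s^{-k}\tn S\le C_k'\theta\avg{h^2}_V^{1/2}\le C_k''\theta\avg h_V ,
\]
where the last step uses $h\ge0$.
\end{proof}

\begin{proposition}[\textbf{Null Spaces of Independent Rows}]\label{prop:null}
Let $n\to\infty$, and let $X\in\C^n$ be bounded, generic and isotropic and satisfy \eqref{R3}. For independent copies $X_1,X_2,\dots$ of $X$, put $V_s=\{X_1,\dots,X_{n-s}\}^\perp$. Let $s=s(n)\in[n]$.
\begin{itemize}
\item[(i)] For deterministic nonnegative forms $h=h_n$ of a fixed degree, $\avg h_{V_s}=O_P(\avg h_{\C^n})$. In particular, $\|T_j^{V_s}\|_F=o_P(s^j/n)$ for each fixed $j$.
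\item[(ii)] Suppose that $s\to\infty$ and $s=o(n)$. If $W$ is the inverse of the Gram matrix of $X_1,\dots,X_{n-s}$, then $\sum_k|sW_{kk}-1|=o_P(n)$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $\varepsilon\to0$ so slowly that $\Psi(\C^n)=o(\varepsilon^2/n^2)$. Stop the chain $V_n\supset V_{n-1}\supset\dots\supset V_1$ at the first subspace with $\Psi(V_t)>\varepsilon^2/n^2$, if there is one. Before then, Lemma \ref{lem:step} applies with $\theta\le t^{-2}+\varepsilon/n$. The sum of these numbers over $t\le n$ is bounded. Hence, at every time, the expected average of a nonnegative form $h$ of degree $k$ over the stopped chain is at most $C_k\avg h_{\C^n}$.

Apply this to $p_1^2,\dots,p_7^2$. The probability that the chain is ever stopped is at most $C\Psi(\C^n)n^2/\varepsilon^2=o(1)$. Markov's inequality now gives the first claim of (i). The second follows from $h=p_j^2$ and \eqref{eq:forms}.

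For (ii), put $b_t=(1/t+\varepsilon t/n)^{1/5}$. Then $\max_{s<t\le n}b_t\to0$ and
\[
\sum_{s<t\le n}b_t/t\le C(s^{-1/5}+\varepsilon^{1/5})\to0 .
\]
Let $P_t$ be the projection onto $V_t$. Call step $t$ \emph{regular} if $\Psi(V_t)\le\varepsilon^2/n^2$ and $\|P_tX_{n-t+1}\|^2\ge(1-b_t)t$. When the first condition holds, Lemma \ref{lem:step} shows that the second fails with conditional probability at most $Cb_t^{-4}(t^{-2}+\varepsilon/n)=Cb_t/t$. So the event $\mathcal R$ that all steps $t>s$ are regular has probability $1-o(1)$.

Let $B_t=[X_1,\dots,X_{n-t}]$ and $\tau_t=1+\tr(B_t^*B_t)^{-1}$, with $\tau_n=1$. Block inversion gives
\[
\tau_{t-1}=\tau_t+\frac{1+\|B_t^\dagger X_{n-t+1}\|^2}{\|P_tX_{n-t+1}\|^2}.
\]
By isotropy, the numerator has conditional mean $\tau_t$. Therefore
\[
\E[\one_{\mathcal R}\tr W]\le\prod_{s<t\le n}\Big(1+\frac1{(1-b_t)t}\Big)\le(1+o(1))\frac ns .
\]
On the other hand, $1/W_{kk}$ is the squared distance from $X_k$ to the span of the other $n-s-1$ vectors, so it has mean $s+1$. For $\psi(u)=u+1/u-2\ge0$, these two estimates give $\E[\one_{\mathcal R}\sum_k\psi(sW_{kk})]=o(n)$. Since $|u-1|=\sqrt{u\psi(u)}$, the Cauchy--Schwarz inequality completes the proof.
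\end{proof}

\section{Conditioning Along the Whole Curve}\label{sec:proof}

We now prove Theorem \ref{thm:main}.

\subsection{Reductions}\label{sec:red}

Transposition exchanges the data and the weights and preserves $q$ and $q_2$. We may therefore assume that $a=m-N\ge0$. Arguing by contradiction, we see that (a) follows if both ratios tend to $1$ in probability along every sequence of models with $a\to\infty$, $N^2q\to0$ and $q_2\to0$. We pass to subsequences freely. If $N$ is bounded, the claim follows from $\E\|m^{-1}A^*A-I\|_F^2\le N^2(m^{-1}+q)$. So assume that $N\to\infty$ and $m/N\to c\in[1,\infty]$.

We may also assume that the rows are generic given the weights, and that the columns are generic given the data. To arrange this, append independent real standard normal coordinates $t$ and $w$ to $x$ and $\omega$, and multiply $\phi$ by $e^{i\vartheta tw}$ with $\vartheta>0$. This does not increase $q$ or $q_2$. It gives genericity, because a nontrivial exponential sum with distinct frequencies has only isolated zeros. If $\vartheta$ decreases fast enough along the sequence, then $A$ changes by $o_P(1/N)$ in norm, which does not affect the conclusions.

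We condition on weights for which Lemma \ref{lem:row} holds when working with rows. When working with columns, we condition on the data in the same way. Columns are used only if $c=1$, in which case $m^2q\to0$. By Lemma \ref{lem:white}, whitening the rows or the columns changes all singular values by factors $1+o(1)$ and makes Proposition \ref{prop:null} applicable.

In particular, let $b\to\infty$ with $b=o(N)$, and let $A_\pm$ be a feature matrix of size $(N\pm b)\times N$. Proposition \ref{prop:null}(ii), applied to the columns of $A_+$ and to the rows of $A_-$, gives
\begin{equation}\label{eq:trace}
\|A_\pm^\dagger\|_F^2=(1+o_P(1))\,N/b .
\end{equation}

We will use three elementary facts. First, let $H\succeq BB^*$ be invertible, where $B$ has full column rank, and let $Q$ be the projection onto the range of $B$. Compressing $(H+tI)^{-1}\preceq(BB^*+tI)^{-1}$ by $Q$ and letting $t\downarrow0$ gives
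\begin{equation}\label{eq:loc}
\tr QH^{-1}Q\le\|B^\dagger\|_F^2 .
\end{equation}
Second, if $S$ is a uniformly random $k$-subset of $[N]$ and $D_1,\dots,D_N$ are matrices, then
\begin{equation}\label{eq:sample}
\E_S\Big\|\frac Nk\sum_{j\in S}D_j-\sum_{j=1}^ND_j\Big\|_F^2\le\frac Nk\sum_{j=1}^N\|D_j\|_F^2 .
\end{equation}
Third, let $W=(A^*A)^{-1}$ and $|S|=k$. By the Schur complement formula, $(W_{SS})^{-1}$ is the Gram matrix of the columns in $S$ after projection onto the orthogonal complement of the other columns. This complement is the space $V_{k+a}$ of Proposition \ref{prop:null} for the columns.

\subsection{Lower Bound on the Smallest Singular Value}

The following lemma is a version of the barrier method \cite{BSS,SV,CT}. The potential is written in a variational form similar to that of \cite{AZLO}. Its errors depend on the number of added rows and not on the dimension.

\begin{lemma}\label{lem:barrier}
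For each $\eta>0$ there are $k_0$ and $\epsilon_0>0$ with the following property. Let $k\ge k_0$. Let $X_1,\dots,X_k$ be independent copies of an isotropic vector satisfying \eqref{R2} with $\Lambda\le k^{1/50}$ and $\epsilon\le\epsilon_0$. Then, for every fixed $H_0\succ0$, with probability at least $1-\eta$,
\[
\lambda_{\min}\Big(H_0+\sum_{j=1}^kX_jX_j^*\Big)\ge\frac{(1-\eta)k}{1+\tr H_0^{-1}} .
\]
\end{lemma}

\begin{proof}
Put $\tau=\tr H_0^{-1}$, $\beta=\sqrt k/(1+\tau)^2$ and $\Phi_H(\ell)=\tr(H-\ell I)^{-1}$. Define
\[
F(H)=\max\{\ell-\beta\Phi_H(\ell):\ \ell<\lambda_{\min}(H),\ \Phi_H(\ell)\le\tau\}.
\]
Then $F(H)\le\lambda_{\min}(H)$, and the choice $\ell=0$ gives $F(H_0)\ge-\sqrt k/(1+\tau)$.

Fix $H$, let $\ell$ be the maximizer, and put $G=(H-\ell I)^{-1}$. All smaller values of $\ell$ are feasible, so the derivative $1-\beta\tr G^2$ is nonnegative. Thus $\|G\|_F\le(1+\tau)k^{-1/4}$. For a new vector $X$, set
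\[
H'=H+XX^*,\qquad U=\frac{X^*G^2X}{\tr G^2},\qquad \Delta=\frac{U}{1+X^*GX+U\|G\|}.
\]
We have $(H'-\ell I)^{-1}\preceq G$ and $\Delta\|G\|<1$. With the Sherman--Morrison formula, this gives
\[
\Phi_{H'}(\ell+\Delta)\le\Phi_{H'}(\ell)+\frac{\Delta\tr G^2}{1-\Delta\|G\|}
=\Phi_{H'}(\ell)+\frac{X^*G^2X}{1+X^*GX}=\Phi_H(\ell).
\]
Hence $F(H')\ge F(H)+\Delta$.

Let $\mathcal B$ be the event that $U>k^{1/8}$ or $X^*GX>\tr G+(1+\tau)k^{-1/8}$. Then
\[
\Delta\ge\frac{U\one_{\mathcal B^c}}{(1+\tau)(1+2k^{-1/8})}.
\]
Taking $g$ to be the sign of $X^*GX-\tr G$ in \eqref{R2} gives $\E|X^*GX-\tr G|\le(\Lambda+\epsilon)\|G\|_F$. Since $\E U=1$, we get $\Pp(\mathcal B)\le(\Lambda+\epsilon+1)k^{-1/8}$. Now take $g=\one_{\mathcal B}$ and use $\|G^2\|_F\le\tr G^2$ to obtain
\[
\E[U\one_{\mathcal B}]\le\Pp(\mathcal B)+\Lambda\Pp(\mathcal B)^{1/2}+\epsilon\le Ck^{-1/40}+\epsilon .
\]
Add the $k$ vectors one at a time. The variables $U\one_{\mathcal B^c}$ have conditional means at least $1-\epsilon-Ck^{-1/40}$ and conditional second moments at most $k^{1/8}$. By Chebyshev's inequality, their sum is at least $(1-\epsilon-Ck^{-1/40})k-k^{3/4}$ with probability at least $1-k^{-3/8}$. Summing the increments of $F$ proves the lemma.
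\end{proof}

Let $a\to\infty$. Let $X_j$ be the whitened columns of $A^*$, and put $H=\sum_{j\le m}X_jX_j^*$. We show that
\begin{equation}\label{eq:lower}
\lambda_{\min}(H)\ge(1-o_P(1))(\sqrt m-\sqrt N)^2 .
\end{equation}

\emph{Case 1: $c>1$.} Apply Lemma \ref{lem:barrier} with $k=m$ and $H_0=\ell I$, where $\ell=\sqrt N(\sqrt m-\sqrt N)$. It gives $\ell+\lambda_{\min}(H)\ge(1-o_P(1))\sqrt m(\sqrt m-\sqrt N)$. Since $\sqrt m=O(\sqrt m-\sqrt N)$, this is \eqref{eq:lower}.

\emph{Case 2: $c=1$ and $a\ge N^{1/5}$.} Put $b=\lfloor a/2\rfloor$, $k=a-b$ and $H_0=\sum_{j\le N+b}X_jX_j^*$. By \eqref{eq:trace}, $\tr H_0^{-1}=(1+o_P(1))N/b$. Condition on the first $N+b$ rows and apply Lemma \ref{lem:barrier} to the last $k$. The resulting bound is $(1-o_P(1))kb/N$. This proves \eqref{eq:lower}, since
\[
kb/N\sim a^2/(4N)\sim(\sqrt m-\sqrt N)^2 .
\]

\emph{Case 3: $a<N^{1/5}$.} Keep $b$, $k$ and $H_0$ from Case 2. Now $\log N$ may exceed $k^{1/50}$, so we first modify the last $k$ rows. Let $s=\lfloor\sqrt N\rfloor$, let $P$ be the projection onto $V_s=\{X_1,\dots,X_{N-s}\}^\perp$, and put $Q=I-P$. Proposition \ref{prop:null}(i), \eqref{eq:trace} and \eqref{eq:loc} give
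\[
\|T_2^{V_s}\|_F=o_P(1),\qquad \tr QH_0^{-1}Q=O_P(\sqrt N).
\]
Condition on the first $N+b$ rows. For $j>N+b$, put $Y_j=PX_j+Q\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors. The $Y_j$ are isotropic. Split a matrix $B$ into four blocks with respect to $P$ and $Q$. Using \eqref{eq:var} for $PBP$ and direct computation for the other blocks, we find $\E|Y_j^*BY_j-\tr B|^2\le C\|B\|_F^2$ whenever $\|T_2^{V_s}\|_F\le1$. By duality, $Y_j$ then satisfies \eqref{R2} with an absolute constant $\Lambda$ and with $\epsilon=0$.

The differences $D_j=Y_j-X_j=Q(\xi_j-X_j)$ satisfy $\E D_j^*H_0^{-1}D_j=2\tr QH_0^{-1}Q$. Hence $\sum_jD_jD_j^*\preceq O_P(k\sqrt N)H_0$. Put $\vartheta=N^{-3/4}$, so that $\vartheta k\sqrt N\to0$. Since $Y_jY_j^*\preceq2X_jX_j^*+2D_jD_j^*$,
\[
H\succeq H_0+2\vartheta\sum_{j>N+b}X_jX_j^*\succeq(1-o_P(1))\Big(H_0+\vartheta\sum_{j>N+b}Y_jY_j^*\Big).
\]
Lemma \ref{lem:barrier}, applied to $H_0/\vartheta$ and the $Y_j$, gives
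\[
\lambda_{\min}(H)\ge(1-o_P(1))\frac{\vartheta k}{1+\vartheta N/b}=(1-o_P(1))\frac{kb}N ,
\]
because $\vartheta N/b\to\infty$. This completes the proof of \eqref{eq:lower}.

\subsection{Upper Bound on the Smallest Singular Value}

If $c=\infty$, we use $\smin^2\le m\le\smax^2$. If $c<\infty$, the whitened rows satisfy $\|T_2\|_F=o(N)$. By \eqref{eq:var}, they obey the Marchenko--Pastur law of Lemma \ref{lem:tools}(ii). These observations give $\smax\ge(1-o_P(1))(\sqrt m+\sqrt N)$ for every $c$. They also give the required upper bound on $\smin$ for $c>1$.

Suppose that $c=1$ and $a\to\infty$. Whiten the columns and let $W$ be the inverse of their Gram matrix. We must show that $a^2\|W\|/N\ge4-o_P(1)$. Fix $\eta\in(0,1)$ and a large integer $J$. Let $S$ be an independent, uniformly random subset of $[N]$ of size $Ja$.

The matrix $(W_{SS})^{-1}$ is the Gram matrix of $Ja$ conditionally independent isotropic vectors in $V_{(J+1)a}$. By Proposition \ref{prop:null}(i), the restriction of $T_2$ to this space has Frobenius norm $o_P(a)$. So \eqref{eq:var} and Lemma \ref{lem:tools}(ii) apply. After rescaling, the eigenvalue counting measure of $(J/a)(W_{SS})^{-1}$, divided by $a$, converges to the density
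\[
\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi Jt}\quad\text{on }[t_-,t_+],\qquad t_\pm=J(\sqrt{J+1}\pm\sqrt J)^2 .
\]
As $J\to\infty$, this density tends to $\sqrt{t-1/4}/(\pi t)$ for $t>1/4$. Hence there is $c_\eta>0$, independent of large $J$, such that $(a/J)W_{SS}$ has at least $c_\eta a$ eigenvalues above $4-\eta$ with probability $1-o(1)$.

Let $w_j$ be the columns of $W^{1/2}$, and put $D_j=(a^2/N)w_jw_j^*$. The matrix $(a/J)W_{SS}$ has the same nonzero eigenvalues as
\[
\frac N{Ja}\sum_{j\in S}D_j=\frac{a^2}NW+E_1+E_2 ,
\]
where $E_1$ is the sampling error from the indices with $aW_{jj}\le2$, and $E_2$ is the sampling error from the other indices. By \eqref{eq:sample} and Proposition \ref{prop:null}(ii),
\[
\E_S\|E_1\|_F^2\le\frac{4a}J,\qquad \E_S\|E_2\|_*\le\frac{4a}N\sum_j|aW_{jj}-1|=o_P(a).
\]
Suppose that $a^2\|W\|/N\le4-3\eta$ and that the eigenvalue count above holds. Then $E_1+E_2$ has at least $c_\eta a$ eigenvalues above $2\eta$. Weyl's inequalities give
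\[
c_\eta a\le\eta^{-2}\|E_1\|_F^2+\eta^{-1}\|E_2\|_* .
\]
This has probability at most $8/(J\eta^2c_\eta)+o(1)$. Letting $J\to\infty$ proves the claim.

\subsection{Upper Bound on the Largest Singular Value}

Here the rows are not whitened. We replace them one at a time by spherical vectors, as in Lindeberg's method, and aim for an error $o(1)$ in unnormalized traces, as in \cite{HT}.

\begin{lemma}\label{lem:top}
Let $X\in\C^n$ satisfy $\|X\|^2=n$ and the conclusions of Lemma \ref{lem:row}. Let $X_j$ be independent copies of $X$. If $m/n\to c\in[1,\infty)$, then
\[
\E\Big(\Big\|\frac1n\sum_{j\le m}X_jX_j^*\Big\|-(1+\sqrt c)^2\Big)_+\to0 .
\]
\end{lemma}

\begin{proof}
Let $y,y',y_1,y_2,\dots$ be independent unit vectors, each distributed as $X/\sqrt n$ or as $Z/\sqrt n$. Both $X$ and $Z$ satisfy \eqref{R2}, the latter by \eqref{eq:var} and duality. By \eqref{R1}, for either law the operators $M_j=\E(yy^*)^{\otimes j}$ satisfy
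\[
\|M_2\|_F\le C/n,\qquad \|M_2\|+\|M_4\|_F\le C\epsilon/n .
\]
For a fixed matrix $B$, we have $\E|y^*By'|^{2j}=\tr[M_jB^{\otimes j}M_j'(B^*)^{\otimes j}]$, where $M_j'$ belongs to $y'$. Therefore
\begin{equation}\label{eq:bilinear}
\E|y^*By'|^4\le C\|B\|^4n^{-2},\qquad \E|y^*By'|^8\le C\|B\|^8\epsilon^2n^{-2}.
\end{equation}

Let $\operatorname{Im}z>0$. In this proof, $\lesssim$ hides a factor $C((1+|z|)/\operatorname{Im}z)^C$, with $C$ depending only on $c$. The convex set $\Omega=\{w:\operatorname{Im}w>0,\ \operatorname{Im}(zw)\ge0\}$ contains $u^*(H-zI)^{-1}u$ for all $H\succeq0$ and all unit vectors $u$. On $\Omega$ we have $|1+w|^{-1}\le|z|/\operatorname{Im}z$.

Put $G=(\sum_{j<m}y_jy_j^*-zI)^{-1}$, and let $G_j$ be the same resolvent without $y_j$. Then
\begin{equation}\label{eq:SM}
G-G_j=-\beta_jG_jy_jy_j^*G_j,\qquad \beta_j=(1+y_j^*G_jy_j)^{-1},\qquad|\beta_j|\lesssim1 .
\end{equation}
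If all the $y_j$ are spherical, then $\E G=w_0I$ for some $w_0\in\Omega$. In general, write $G=w_0I+D+G^\circ$ with $G^\circ=G-\E G$.

\emph{Step 1: $\|D\|_F\lesssim1$.} Fix $G_j$ and average over $y_j$ only. Put $\chi=y_j^*G_jy_j-n^{-1}\tr G_j$ and $\beta=(1+n^{-1}\tr G_j)^{-1}$. We have $|\chi|\lesssim1$ and $\|G_j\|_F\lesssim\sqrt n$, so \eqref{R1} gives $|\E\chi|\lesssim n^{-1/2}$. Taking $g=\bar\chi$ in \eqref{R2} gives $\|\chi\|_{L^2}^2\lesssim n^{-1/2}(\Lambda\|\chi\|_{L^2}+1)$, and hence $\|\chi\|_{L^2}^2\lesssim n^{-1/2}$. From $\beta_j-\beta=-\beta^2\chi+\beta_j\beta^2\chi^2$ we obtain
\[
|\E\beta_j-\beta|\lesssim n^{-1/2},\qquad \|\beta_j-\beta\|_{L^2}\lesssim n^{-1/4}.
\]
By these bounds, \eqref{R1} and \eqref{R2}, each term on the right of
\[
\E[\beta_jy_jy_j^*]-\frac\beta nI=\frac{\E\beta_j-\beta}nI+\beta\Big(M_1-\frac In\Big)+\E\Big[(\beta_j-\beta)\Big(y_jy_j^*-\frac In\Big)\Big]
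\]
has Frobenius norm $\lesssim1/n$. By \eqref{eq:SM}, changing the law of one $y_j$ changes $\E G$ by $\lesssim1/n$ in Frobenius norm. Summing over $j$ proves the claim.

\emph{Step 2: $\|\E\,G^\circ\otimes G^\circ\|_F\lesssim1$.} Let $\E_j$ be the conditional expectation given $y_1,\dots,y_j$. Then $G^\circ=\sum_j(\E_j-\E_{j-1})(G-G_j)$. Let $\widehat G$ be an independent copy of $G$. Orthogonality of the martingale differences in both copies gives
\[
\|\E\,G^\circ\otimes G^\circ\|_F^2\le\E\big|\tr G^\circ(\widehat G^\circ)^*\big|^2
\le\sum_{j,l}\E\big|\tr(G-G_j)(\widehat G-\widehat G_l)^*\big|^2 .
\]
By \eqref{eq:SM}, each trace is a factor $\lesssim1$ times a product $(y_j^*B\widehat y_l)(\widehat y_l^{\,*}B'y_j)$. Here $B$ and $B'$ have norm $\lesssim1$ and are independent of $(y_j,\widehat y_l)$. By \eqref{eq:bilinear}, each summand is $\lesssim n^{-2}$.

\emph{Step 3: $\zeta=y^*Gy-w_0$ satisfies $\E|\zeta|^3\lesssim\sqrt\epsilon/n$.} It suffices to show that $\E|\zeta|^2\lesssim1/n$ and $\E|\zeta|^4\lesssim\epsilon/n$. For the part $y^*Dy$, this follows from Step 1 and $\E|y^*Dy|^l\le\|M_l\|_F\|D\|_F^l$, $l=2,4$.

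Given $y$, the part $y^*G^\circ y$ is the sum of the martingale differences $(\E_j-\E_{j-1})d_j$, where $d_j=y^*(G-G_j)y$. By \eqref{eq:SM} and \eqref{eq:bilinear},
\[
\E|d_j|^2\lesssim n^{-2},\qquad \E|d_j|^4\lesssim\epsilon^2n^{-2},\qquad \E_{y_j}|d_j|^2\lesssim\|M_2\|\lesssim\epsilon/n .
\]
The sum $\mathcal V$ of the conditional variances thus satisfies $\E\mathcal V\lesssim1/n$, and $\mathcal V\lesssim\epsilon$ almost surely. The first bound controls the second moment. Together they give $\E\mathcal V^2\lesssim\epsilon/n$, so Lemma \ref{lem:tools}(iii) controls the fourth moment.

\emph{Step 4: comparison.} Adding $yy^*$ to $\sum_{j<m}y_jy_j^*$ changes $\tr\log(\,\cdot\,-zI)$ by $\log(1+y^*Gy)$, with principal branches. Indeed, the two quantities are analytic in $z$, have equal exponentials, and vanish as $z\to i\infty$. Taylor's formula on $\Omega$ gives
\[
\log(1+y^*Gy)=\log(1+w_0)+\frac\zeta{1+w_0}-\frac{\zeta^2}{2(1+w_0)^2}+r,\qquad |r|\lesssim|\zeta|^3 .
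\]
For $l=1,2$ we have $\E\zeta^l=\tr[M_l\,\E(G-w_0I)^{\otimes l}]$. By \eqref{R1} and Steps 1 and 2, this changes by $\lesssim\epsilon/n$ when the law of $y$ is changed. By Step 3, one replacement therefore costs $\lesssim\sqrt\epsilon/n$.

Let $H=n^{-1}\sum_{j\le m}X_jX_j^*$, and let $H^Z$ be its spherical counterpart. After $m$ replacements,
\[
|\E\tr\log(H-zI)-\E\tr\log(H^Z-zI)|\lesssim\sqrt\epsilon .
\]
Cauchy's estimate on the disc of radius $\frac12\operatorname{Im}z$ about $z$ gives the same bound for the expected traces of the resolvents. By Lemma \ref{lem:tools}(iv), $\E\tr f(H)-\E\tr f(H^Z)\to0$ for every $f\in C_c^\infty(\R)$. This also holds for $f(t)=t$, since both traces equal $m$.

Put $\lambda=(1+\sqrt c)^2$ and fix $\eta>0$. Choose a smooth $f$ with $0\le f(t)\le t$ on $[0,\infty)$, such that $f(t)=0$ for $0\le t\le\lambda+\eta$ and $f(t)=t$ for $t\ge\lambda+2\eta$. On $[0,\infty)$, it differs from $t$ by a compactly supported function. Represent the spherical vectors as normalized Gaussian vectors. The standard tail bounds for norms of Gaussian matrices and vectors show that $\Pp(\|H^Z\|>\lambda+\eta)$ is exponentially small. Hence $\E\tr f(H^Z)\le m\Pp(\|H^Z\|>\lambda+\eta)\to0$, and so $\E\tr f(H)\to0$. Finally, $(\|H\|-\lambda)_+\le2\eta+\tr f(H)$.
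\end{proof}

For $c<\infty$, the lemma gives $\smax\le(1+o_P(1))(\sqrt m+\sqrt N)$. For $c=\infty$, fix an integer $J$ and split the rows into blocks of size $JN$, completing the last block with extra independent rows. Given weights as in Lemma \ref{lem:row}, the triangle inequality and Lemma \ref{lem:top} yield $\limsup\E\smax^2/m\le(1+J^{-1/2})^2$. Since $J$ is arbitrary and $\smax^2\ge m$, we get $\smax^2/m\to1$ in probability. This proves (a), (b), and the claim about $\smax$ in (c).

\subsection{The Interpolation Threshold}

Let $a$ be fixed and put $W=(A^*A)^{-1}$. As in \cite{TV}, we compare $W$ with a small principal submatrix. Let $S$ be an independent, uniformly random $k$-subset of $[N]$.

First fix $k$ and whiten the columns. This changes $W$ by factors $1+o(1)$ in the semidefinite order. By Proposition \ref{prop:null}(i), $T_j^{V_{k+a}}\to0$ in probability for every $j$. Multiply each column in $S$ by an independent uniform phase, which preserves the spectrum of $W_{SS}$. All conditional moments of the projection of such a column onto $V_{k+a}$ then converge in probability to those of a standard Gaussian vector. By the method of moments, $1/\|W_{SS}\|$ converges in law to the squared least singular value of a $(k+a)\times k$ Gaussian matrix. By Lemma \ref{lem:tools}(v) and a diagonal argument, we can let $k\to\infty$ so slowly that
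\begin{equation}\label{eq:small}
\Pp\big(k/\|W_{SS}\|>t\big)\to F_a(t),\qquad t>0 .
\end{equation}

Now put $s=\lfloor k^{1/3}\rfloor$. Let $P$ be the projection onto the null space of the first $N-s$ rows of $A$, and put $Q=I-P$. By \eqref{eq:trace} and \eqref{eq:loc},
\begin{equation}\label{eq:Q}
\|W^{1/2}Q\|_F^2=O_P(N/s)=o_P(N).
\end{equation}
Let $P_s$ be the projection onto the corresponding null space of the whitened rows. The matrix $K^{-1/2}P_sK^{-1/2}$ has the same range as $P$, and its nonzero eigenvalues are at least $1/2$. So $P\preceq2K^{-1/2}P_sK^{-1/2}$. The form $h(u)=\sum_j|(K^{-1/2}u)_j|^4$ satisfies
\[
\avg h_{V_s}=\frac2{s(s+1)}\sum_j(K^{-1/2}P_sK^{-1/2})_{jj}^2,\qquad \avg h_{\C^N}\le\frac8N .
\]
Proposition \ref{prop:null}(i) therefore gives $\sum_jP_{jj}^2=O_P(s^2/N)$.

Let $R$ be $\sqrt{N/k}$ times the $N\times k$ matrix whose columns are the coordinate vectors indexed by $S$. By \eqref{eq:sample}, $\|PRR^*P-P\|_F^2=O_P(s^2/k)=o_P(1)$. Hence
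\[
\|W^{1/2}PR\|=(1+o_P(1))\|W^{1/2}P\|.
\]
Also $\E_S\|W^{1/2}QR\|_F^2=\|W^{1/2}Q\|_F^2$. Using \eqref{eq:Q} twice, we conclude that
\[
\sqrt{\|W_{SS}\|/k}=\frac{\|W^{1/2}R\|}{\sqrt N}=(1+o_P(1))\sqrt{\|W\|/N}+o_P(1).
\]
By \eqref{eq:small} and Slutsky's lemma, $N\smin^2=N/\|W\|$ has the stated limit law. For $a=0$ this law is exponential, and $\smax/\sqrt N\to2$ gives the law of $\kappa(A)/N$. The proof of Theorem \ref{thm:main} is complete. \qed

\section{Proofs of Proposition \ref{prop:sharp} and Corollary \ref{cor:risk}}\label{sec:rest}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) Divide $[0,\sigma]^d$ into $J=\lceil4\sqrt d\,\gamma\sigma\rceil^d$ equal cubes, each of diameter at most $1/(4\gamma)$. Then $J\le C_d/q=O(N^2)$. With probability $1-o(1)$, the number $r$ of weights in $[0,\sigma]^d$ is at least $c_dN$. By the birthday bound, the conditional probability that they lie in distinct cubes is at most $e^{-r(r-1)/(2J)}$. So, with probability bounded below, there are $k\ne l$ with $\gamma\|\omega_k-\omega_l\|\le1/4$. Given such weights, testing $A$ on the normalized difference of the two coordinate vectors gives
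\[
\E_x\smin^2\le m\big(1-e^{-\gamma^2\|\omega_k-\omega_l\|^2/2}\big)\le m/32 .
\]
Thus $\smin^2\le m/16$ with conditional probability at least $1/2$.

(ii) Let $\Gamma$ be the average of the entries of $A$, so that $\smax^2\ge mN|\Gamma|^2$. We have
\[
(\E\Gamma)^2=(1+\gamma^2\sigma^2)^{-d}\ge e^{-2d\gamma^4\sigma^4}\sqrt q .
\]
Entries in different rows and different columns are independent. Two distinct entries in the same row or column have covariance at most $(1+2\gamma^2\sigma^2)^{-d/2}\le\sqrt q$. Hence $\operatorname{Var}\Gamma\le N^{-2}+2\sqrt q/N=o(\sqrt q)$. It follows that $\smax^2/m\ge(1-o_P(1))e^{-2d\gamma^4\sigma^4}N\sqrt q$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
With $K$ as in Lemma \ref{lem:row} for $n=N$, we have $\|\sum_kc_k\phi(\cdot,\omega_k)\|_{L^2(\mu)}^2=c^*Kc$. Since the noise is centered and $\|K-I\|=o_P(1)$,
\[
\E_eR(f^\sharp)-R(f_0^\sharp)=\nu^2\tr\big[(A^\dagger)^*KA^\dagger\big]=(1+o_P(1))\,\nu^2\|A^\dagger\|_F^2 .
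\]
Now apply \eqref{eq:trace}. By Theorem \ref{thm:main}, the perturbation made in Section \ref{sec:red} changes all singular values by factors $1+o_P(1)$, so \eqref{eq:trace} also holds for the unperturbed matrix.
\end{proof}

\section{Discussion}

Under the complexity bound of \cite{CS}, a random Fourier feature matrix has the same double descent curve of condition numbers as a complex Gaussian matrix, even for one-dimensional data. The bound has a natural meaning. The quantity $\sqrt q$ measures the excess error in the moments of one row relative to a spherical vector, and the errors of the $N$ rows add up along the chain of null spaces.

Several questions remain. Proposition \ref{prop:sharp} does not cover intermediate dimensions such as $d\asymp\log N$, where a weaker hypothesis may suffice. We have not determined the fluctuations in parts (a) and (b), or the dependence of $L$ on $\eta$ and $\delta$. Finally, Proposition \ref{prop:null} does not require entries of modulus one, so it may also apply to other activation functions.

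\appendix
\section{Auxiliary Lemmata}

\begin{lemma}[Results from the literature]\label{lem:tools}\leavevmode
\begin{itemize}
\item[(i)] \textup{(Hypercontractivity \cite[Chapter 5]{Janson})} A polynomial $p$ of degree at most $k$ in any number of Gaussian variables satisfies $\|p\|_{L^2}\le C_k\|p\|_{L^1}$.
\item[(ii)] \textup{(Marchenko--Pastur law \cite{BZ})} Let $Y_1,\dots,Y_k$ be independent copies of an isotropic $Y\in\C^s$, where $s\to\infty$ and $k/s\to c\in(0,\infty)$. Suppose that $\sup_{\|B\|\le1}\E|Y^*BY-\tr B|^2=o(s^2)$. Then the empirical spectral distribution of $s^{-1}\sum_jY_jY_j^*$ converges weakly in probability. The limit has an atom $(1-c)_+$ at zero and density $\sqrt{(\lambda_2-t)(t-\lambda_1)}/(2\pi t)$ on $[\lambda_1,\lambda_2]=[(1-\sqrt c)^2,(1+\sqrt c)^2]$.
\item[(iii)] \textup{(Burkholder's inequality \cite{Burk})} If $d_j$ are martingale differences and $\mathcal V$ is the sum of their conditional variances, then $\E|\sum_jd_j|^4\le C(\E\mathcal V^2+\sum_j\E|d_j|^4)$.
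\item[(iv)] \textup{(Helffer--Sj\"ostrand formula \cite[Section 2.2]{Davies})} For $f\in C_c^\infty(\R)$ and $l\ge1$, there is a compactly supported function $\varphi$ on $\C$ with $|\varphi(z)|\le C_{f,l}|\operatorname{Im}z|^l$ such that $f(t)=\int_\C\varphi(z)(t-z)^{-1}\,d^2z$ for all real $t$.
\item[(v)] \textup{(Gaussian hard edge \cite{Ed,FH})} Fix $a\geq0$, and let $\Xi_k$ be a $(k+a)\times k$ matrix of independent standard complex Gaussians. As $k\to\infty$, the variable $k\smin(\Xi_k)^2$ converges in law to the continuous distribution on $(0,\infty)$ with tail function $F_a$.
\end{itemize}
\end{lemma}

The last lemma is a dimension-free variant of the matrix Chernoff bound, proved by the method of \cite{Tropp12}.

\begin{lemma}\label{lem:chernoff}
Let $Y_j$ be finitely many independent positive semidefinite operators on a separable Hilbert space. Suppose that $\|Y_j\|\le R$ and $\sum_j\tr Y_j\le n^2$, where $R\ge1$ and $n\ge2$. Then
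\[
\E\lambda_+\Big(\sum_jY_j-2\sum_j\E Y_j\Big)\le CR\log n .
\]
\end{lemma}

\begin{proof}
By compression and monotone convergence, we may assume that the space has finite dimension. Put $B=R^{-1}\sum_j(Y_j-2\E Y_j)$. Since $e^t\le1+2t$ on $[0,1]$, we have $\log\E e^{Y_j/R}\preceq2\E Y_j/R$. Lieb's concavity theorem implies that $\E\tr e^{H+Y}\le\tr e^{H+\log\E e^Y}$ for fixed Hermitian $H$ and random Hermitian $Y$ \cite{Tropp12}. Applying this to each summand in turn gives $\E\tr e^B\le\tr I$. Hence
\[
\E\tr(e^B-I-B)\le-\E\tr B\le n^2 .
\]
The function $\psi(t)=e^t-1-t$ is nonnegative and convex, and $\psi(0)=0$. Jensen's inequality gives $\psi(\E\lambda_+(B))\le n^2$, so $\E\lambda_+(B)\le C\log n$.
\end{proof}

\end{document}
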